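# How Much Sparsity Does Dyadic Inference Need? A Jump from $N^{3/2}$ to $N^{1/2}$ in High-Dimensional Logit Link Formation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a logit link formation model with $N$ nodes and $p$ controls, dyadic double/debiased machine learning gives root-$N$ inference when the number $s$ of nonzero nuisance coefficients is below $\sqrt N$. This paper shows how far that exponent can be raised. The answer depends on $\kappa$, the size of the second-moment matrix of the covariates conditional on one node. We assume polynomially many, well-conditioned, sub-exponential covariates, a bounded coefficient norm, and a non-degenerate asymptotic variance. If $\kappa\le N^{1-\epsilon}$, we construct an estimator with the oracle influence function for all $s\le N^{3/2-\epsilon}$. No estimator is uniformly root-$N$ consistent when $s\gg N^{3/2}$ and $p\gg N^3$. If instead $\kappa\gg N$ and $p\gg N$, none is once $s\gg\sqrt N$. With enough controls, the critical sparsity exponent therefore jumps from $3/2$ to $1/2$ as $\kappa$ crosses the number of nodes.

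## 1. Introduction

A network on $N$ nodes supplies $N(N-1)$ observations but only $N$ independent units. Chiang, Ma, Rodrigue and Sasaki (2021, henceforth CMRS) develop double/debiased machine learning (DML) for such data and use it to study free trade agreements. Their Theorem 2 gives root-$N$ inference on one logit coefficient in the presence of $p$ controls. Their Assumption 7(iv) keeps the number $s$ of nonzero nuisance coefficients below $\sqrt N$, which is the allowance for $N$ independent observations. Were the dyads independent, an error of order $N^{-1/2}$ would be compatible with $s$ close to $N^{3/2}$.

We show that each exponent is correct in its own regime, and that the regime is determined by the covariates alone. The *node dimension* $\kappa$ is essentially the operator norm of their second-moment matrix given one endpoint of the dyad. It is of order $m$ for $m$ monadic covariates, and also for all $m^2$ sender–receiver interactions of them. It is bounded for any number of pair-specific covariates, or of match indicators in independent balanced traits.

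Suppose that $p$ is polynomial in $N$, the covariates are well-conditioned and sub-exponential, the coefficient norm is bounded, and the asymptotic variance is non-degenerate. The dyadic dependence is restricted only through $\kappa$. For every fixed $\epsilon>0$, we prove the following in the minimax sense.

| Node dimension | Root-$N$ inference is possible if | Root-$N$ estimation is impossible if |
|---|---|---|
| $\kappa\le N^{1-\epsilon}$ | $s\le N^{3/2-\epsilon}$, or $p\le N^{2-\epsilon}$ | $s\gg N^{3/2}$ and $p\gg N^3$ |
| $\kappa\gg N$ | $s\le N^{1/2-\epsilon}$ | $s\gg N^{1/2}$ and $p\gg N$ |

The main finding is the location and abruptness of the transition. First-order reasoning suggests a breakdown at $\kappa\approx\sqrt N$. Indeed, when $\kappa$, $s$ and $p$ are all much larger than $\sqrt N$, no learner attains the $o(N^{-1/4})$ nuisance rate that DML requires (Proposition 1). Yet the full exponent $3/2$ survives until $\kappa$ is almost $N$.

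The difficulty lies in variable selection. We must find omitted variables whose population scores are barely larger than $1/N$, although the noise in a score can be of order $N^{-1/2}$. Our solution is to apply a high-order bias correction inside the selection step. The corrected noise is centered and not too skewed, so it hides a given signal with probability bounded away from one, and repetition finds the signal. The node-level part of the noise also has small Euclidean norm, which limits the number of false selections.

**1.1. Relation to the Econometrics Literature:** Related theories use the number of clusters as the sample size for nuisance estimation. Chiang and Sasaki (2019) require $s$ below its square root. Chiang, Kato, Ma and Sasaki (2022), Chen (2025), and Chen and Chiang (2026) work with first-order orthogonal scores and the corresponding fourth-root nuisance rates. These papers, like CMRS, do not give lower bounds. Graham, Niu and Powell (2020) show that minimax rates in nonparametric dyadic regression depend on the dimension of one node's attributes. Our $\kappa$ plays a similar role for a general dictionary of covariates. We know of no earlier result that locates the transition above.

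**1.2. Relation to the Statistics Literature:** For independent data, the square-root sparsity barrier is established by Cai and Guo (2017) and Javanmard and Montanari (2018), and for binary outcomes by Cai, Guo and Ma (2023). Our lower bounds embed a mixture argument of that type in two non-degenerate networks.

Higher-order corrections are developed by Robins et al. (2017) and Mackey, Syrgkanis and Zadik (2018). Koltchinskii and Li (2023) evaluate Taylor terms at independent estimates, as we do. We also borrow double selection (Belloni, Chernozhukov and Wei, 2016), the analysis of greedy selection (Shalev-Shwartz, Srebro and Zhang, 2010), Rudelson's (1999) argument for random matrices, and the fourth moment method (Berger, 1997). The last yields a small-deviation bound in the spirit of Feige (2006). The new step is the selection guarantee below the noise level (Lemma 6).

## 2. The Model and the Estimator

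We observe $W_{ij}=(Y_{ij},R_{ij}')'$ for $1\le i\ne j\le N$. Here $Y_{ij}\in\{0,1\}$ and $R_{ij}=(D_{ij},X_{ij}')'\in\mathbb R^{p+1}$. A generic dyad is $W=(Y,R')'$.

The mean $Pf$ and the norm $\|f\|_{P,q}$ integrate over the law of $W$, holding $f$ fixed if it is random. We write $\|\cdot\|$ for the Euclidean and operator norms, and $e_1$ for the first coordinate vector. For a set $S$ of coordinates, $x_S$ is $x$ with its other entries set to zero. The matrix $[A]_S^{-1}$ is the inverse of the $S\times S$ submatrix $A_{SS}$, padded with zeros.

### 2.1 The Model

With $\Lambda(t)=e^t/(1+e^t)$, the model is
$$
E[Y\mid R]=\Lambda(R'b_0),\qquad b_0=(\theta_0,\beta_0')'. \tag{2.1}
$$
Let $L(b)=P[\log(1+e^{R'b})-YR'b]$. Its gradient and Hessian are
$$
g(b)=P[R\{\Lambda(R'b)-Y\}],\qquad H(b)=P[\Lambda^{(1)}(R'b)RR'].
$$
Put $H_0=H(b_0)$ and $v_0=H_0^{-1}e_1$. Then $v_0$ is proportional to $(1,-\gamma_0')'$, where $\gamma_0$ is the coefficient in CMRS's weighted projection of $D$ on $X$. Their orthogonal score, normalized by its Jacobian, is
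$$
\varphi(W)=(R'v_0)\{Y-\Lambda(R'b_0)\}.
$$

For a stacked vector $u=(b,v)$, define
$$
\psi(W;u)=\Big(R\{\Lambda(R'b)-Y\},\ \ R\,\Lambda^{(1)}(R'b)R'v-e_1\Big),\qquad \Psi(u)=P\psi(\cdot\,;u).
$$
We call the two components of such vectors their *halves*. The vector $u_0=(b_0,v_0)$ solves $\Psi(u_0)=0$.

For $S\ni1$, let $b^S$ minimize $L$ over vectors supported on $S$. Put $v^S=[H(b^S)]_S^{-1}e_1$ and $u^S=(b^S,v^S)$. Both halves of $\Psi(u^S)$ vanish on $S$. Their other coordinates are the population scores of the omitted variables.

### 2.2 Selection with Bias-Corrected Scores

Fix $\alpha\in(0,1/2)$ and $d\in\{1,2\}$. The choice $d=2$ is for designs with small node dimension. Set
$$
k=\lceil3/\alpha\rceil,\qquad T=\lceil\log^2N\rceil,\qquad n=\lfloor N/\log^5N\rfloor,\qquad K=\lceil N^{d-\alpha}\rceil .
$$
A *block* is a set $B=I_1\times I_2$, where $I_1$ and $I_2$ are disjoint sets of $n$ nodes. Write $\mathbb E_Bf=n^{-2}\sum_{(i,j)\in B}f(W_{ij})$. A *fresh* block uses the next $2n$ unused nodes. For a node set $I$, $\mathbb E_I$ averages over all ordered pairs of distinct nodes in $I$.

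**The pilot on $S$.** Let $C_1,C_2$ be the constants of Lemma 1. Let $\Pi_S$ be the projection onto the vectors supported on $S$ with norm at most $C_2$. Starting from zero, take $T$ steps
$$
b\leftarrow\Pi_S\big(b-C_1^{-1}\mathbb E_B[R\{\Lambda(R'b)-Y\}]\big),
$$
each on a fresh block, and call the result $\tilde b$. On another fresh block compute $\hat H=\mathbb E_B[\Lambda^{(1)}(R'\tilde b)RR']$. Set $\Omega=[\hat H]_S^{-1}$, or $\Omega=0$ if the inverse does not exist. Put $\tilde v=\Omega e_1$, $\tilde u=(\tilde b,\tilde v)$ and $\bar\Omega=\operatorname{diag}(\Omega,\Omega)$.

**The correction.** Write the Taylor polynomial of $\psi$ at $\tilde u$ with separate arguments:
$$
\psi^{[k]}(W;w_1,\dots,w_k)=\sum_{j=0}^k\frac1{j!}\nabla_u^j\psi(W;\tilde u)[w_1,\dots,w_j].
$$
It is affine in each $w_a$. Let $\hat w_0=0$. To compute $\hat w_{t+1}$, first compute $k$ copies $\hat w_t^{(1)},\dots,\hat w_t^{(k)}$ of $\hat w_t$, one after another on fresh blocks. Then take one more fresh block $B$ and set
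$$
\psi_B=\psi^{[k]}(\cdot\,;\hat w_t^{(1)},\dots,\hat w_t^{(k)}),\qquad
\hat\Psi_t=\mathbb E_B\psi_B,\qquad
\hat w_{t+1}=\hat w_t^{(1)}-\bar\Omega\hat\Psi_t. \tag{2.2}
$$
One copy of $\hat\Psi_k$ uses $J=1+k+\dots+k^k$ blocks, a number that does not depend on $N$.

**Algorithm 1.**

1. Start with $S=\{1\}$.
2. Perform $2T$ rounds. In each round, compute the pilot on $S$ and then $T$ copies of $\hat\Psi_k$ on fresh blocks. From each half of each copy, take the $K\wedge(p+1)$ coordinates that are largest in absolute value. Add all of them to $S$.
3. Compute the pilot on the final $S$. Compute $\hat w_{k+1}$ with its last block average replaced by $\mathbb E_I$, where $I$ contains all remaining nodes. Let $\hat\theta$ be the first coordinate of $\tilde u+\hat w_{k+1}$.
4. With $\hat\varphi(W)=(R'\tilde v)\{Y-\Lambda(R'\tilde b)\}$, set
$$
\hat\phi_i=\frac1{|I|-1}\sum_{j\in I\setminus\{i\}}\{\hat\varphi(W_{ij})+\hat\varphi(W_{ji})\},\qquad \hat\sigma^2=\frac1{|I|}\sum_{i\in I}\hat\phi_i^2 .
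$$

The algorithm uses $O(\log^4N)$ blocks. It is therefore well defined for large $N$, and $|I|/N\to1$.

## 3. Theory of the Sparsity Threshold

Fix a constant $C_0\ge4$. The law of the data may change with $N$.

**Assumption 1 (Sampling).** $W_{ij}=\tau(U_i,U_j,U_{\{i,j\}})$ for a measurable $\tau$ and independent uniform variables $U_i$, $U_{\{i,j\}}$.

**Assumption 2 (Design).**

1. Model (2.1) holds with $\|b_0\|\le C_0$ and $p\le N^{C_0}$.
2. For every unit vector $v$, $\|R'v\|_{P,2}\ge1/C_0$, and $\|R'v\|_{P,q}\le C_0q$ for all $q\ge2$.
3. With $\phi(U_1)=E[\varphi(W_{12})+\varphi(W_{21})\mid U_1]$, we have $\sigma^2:=E[\phi(U_1)^2]\ge1/C_0$.

Assumption 1 is the Aldous–Hoover–Kallenberg form of CMRS's sampling assumption, and $\sigma^2$ is their asymptotic variance. Our conditions on the tails and on $p$ are stronger than theirs. On the other hand, we assume nothing about sample sparse eigenvalues, and we do not use their Assumption 7(i)–(ii).

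Define the node dimension by
$$
\kappa(P)=\max_{j=1,2}\ \sup_{q\ge1}\ q^{-2}\Big(E\big\|E[R_{12}R_{12}'\mid U_j]\big\|^q\Big)^{1/q}.
$$
Any almost sure bound on $\|E[R_{12}R_{12}'\mid U_j]\|$, $j=1,2$, bounds $\kappa(P)$. The moment form accommodates unbounded covariates.

For integers $s,\kappa,p\ge4$ with $p\le N^{C_0}$, let $\mathcal P(s,\kappa)$ be the set of laws that satisfy Assumptions 1 and 2 together with
$$
\|\beta_0\|_0+\|\gamma_0\|_0\le s,\qquad \kappa(P)\le\kappa .
$$

**Theorem 1 (Upper Bound).** *Fix $\alpha\in(0,1/2)$. Suppose either that $d=1$, or that $d=2$ and $\kappa\le N^{1-\alpha}$. Then, uniformly over $\mathcal P(s,\kappa)$,*
$$
\hat\theta-\theta_0=\frac1N\sum_{i=1}^N\phi(U_i)+o_P(N^{-1/2})+O_P\big(sN^{2\alpha-d}\big).
$$
*The last term is absent if $p+1\le N^{d-\alpha}$. If it is absent, or if $s=o(N^{d-1/2-2\alpha})$, then $\sqrt N(\hat\theta-\theta_0)/\hat\sigma\rightsquigarrow N(0,1)$ uniformly over $\mathcal P(s,\kappa)$.*

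The leading term is the one in CMRS, so the wider range of sparsity costs nothing in asymptotic variance. For the lower bound, define
$$
\rho(s,r)=\bar s\log(1+r/\bar s^2),\qquad \bar s=s\wedge\sqrt r .
$$

**Theorem 2 (Lower Bound).** *For every estimator $\bar\theta$ and every $N\ge2$,*
$$
\sup_{P\in\mathcal P(s,\kappa)}\Pr{}_P\left(|\bar\theta-\theta_0|\ge\frac1{40}\min\left\{1,\ \frac{\rho(s,\kappa\wedge p)}N\vee\frac{\rho(s,p)}{N^2}\right\}\right)\ge\frac38 .
$$
*The bound still holds if the supremum is restricted to undirected networks with covariates in $\{-1,1\}$.*

**Corollary 1 (The Jump).** *Fix $\epsilon>0$. There are confidence intervals of length $O_P(N^{-1/2})$ with asymptotically exact coverage, uniformly over $\mathcal P(s,\kappa)$, in each of these cases:*

1. *$\kappa\le N^{1-\epsilon}$ and $s\le N^{3/2-\epsilon}$;*
2. *$\kappa\le N^{1-\epsilon}$ and $p\le N^{2-\epsilon}$, with any $s$;*
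3. *$s\le N^{1/2-\epsilon}$, with any $\kappa$.*

*No estimator is uniformly root-$N$ consistent over $\mathcal P(s,\kappa)$ if $(s^2\wedge\kappa\wedge p)/N\to\infty$, or if $(s^2\wedge p)/N^3\to\infty$.*

The first part follows from Theorem 1 with $\alpha<\epsilon/2$. The second follows from Theorem 2 and $\rho(s,r)\ge(s\wedge\sqrt r)\log2$.

## 4. Application to Link Formation Designs

### 4.1 The Node Dimension in Examples

Under Assumption 2, any $m$ covariates have node dimension at most $4C_0^2m$, since the norm is bounded by the trace. Stacking two groups of covariates at most adds their node dimensions. The following examples can therefore be combined.

**Example 1 (Pair-Specific Covariates).** If $R_{12}$ is independent of $(U_1,U_2)$, then $\kappa(P)\le4C_0^2$ for every $p$.

**Example 2 (Homophily).** Let node $i$ carry traits $A_i\in\{-1,1\}^{p+1}$, and let $R_{ij,l}=A_{il}A_{jl}$ record agreement in trait $l$. Then
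$$
E[R_{12}R_{12}'\mid U_1]=\operatorname{diag}(A_1)\,E[A_2A_2']\,\operatorname{diag}(A_1),
$$
so $\kappa(P)=\|E[A_1A_1']\|$. This equals one for independent balanced traits. Here the covariates are functions of the $N$ nodes alone, yet Theorem 1 allows nearly $N^{3/2}$ of them to matter.

**Example 3 (Sender–Receiver Interactions).** Let $A_i\sim N(0,I_m)$ and $R_{ij}=A_i\otimes A_j$. Then $p+1=m^2$ and $\|E[R_{12}R_{12}'\mid U_1]\|=\|A_1\|^2$, so $\kappa(P)\asymp m$. If $m\le N^{1-\epsilon}$, no sparsity is needed.

### 4.2 Comparison with Dyadic DML

CMRS's Assumption 7(i) bounds from below the second-moment matrix of $E[\omega_{12}R_{12}\mid U_j]$, where $\omega^2=\Lambda^{(1)}(R'b_0)$. Taking traces and using Cauchy–Schwarz shows that it forces $\kappa(P)\gtrsim p$. For $p\gg N$, that assumption thus places the model on the unfavorable side of the jump.

The favorable side is not reached by their algorithm with its prescribed penalties. When $s\wedge\kappa\wedge p\gg\sqrt N$, it is also outside the scope of any theory that requires an $o(N^{-1/4})$ rate for $\beta_0$.

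**Proposition 1.**

1. *Let $s\le N\wedge p$. Let $\check\theta$ be the estimator in Algorithm 1 of CMRS, with a fixed number of equal folds and penalties $\lambda_1,\lambda_2\asymp\sqrt{N\log(pN)}$ as in their Theorems 3 and 4. There are laws in $\mathcal P(s,4)$ under which $|\check\theta-\theta_0|\ge s/(32N)-O_P(N^{-1/2})$.*
2. *Let $m=\lfloor s/2\rfloor\wedge\kappa\wedge p\wedge N$. Every estimator $\bar\beta$ satisfies*
$$
\sup_{P\in\mathcal P(s,\kappa)}\Pr{}_P\big(\|\bar\beta-\beta_0\|^2\ge m/(64N)\big)\ge1/6 .
$$

## 5. Summary and Discussions

Under Assumptions 1 and 2, the square-root sparsity condition has the best possible exponent when the node dimension and the number of controls exceed $N$ in order. When the node dimension is polynomially smaller than $N$, the exponent can be tripled. It cannot be raised further once $p\gg N^3$.

Algorithm 1 runs in polynomial time, but it uses $C_0$ and its constants are very large. It establishes attainability and is not meant for a network of two hundred economies. Our bounds leave subpolynomial gaps at the boundaries. They also do not decide whether $s\gg N^{3/2}$ is feasible when $\kappa$ is small and $N^2\lesssim p\lesssim N^3$.

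# Appendix

## A. Lemmas for Dyadic Block Averages

Constants in $\lesssim$ and $O(\cdot)$ depend only on $(\alpha,C_0)$. For a random variable $\xi$ and a number $a$, write $\xi\prec a$ if $\|\xi\|_{L^q}\le C_{q,\eta}N^\eta a$ for all $q<\infty$ and $\eta>0$. Here $C_{q,\eta}$ may also depend on $(\alpha,C_0)$.

This relation absorbs logarithmic factors. It is preserved by products and by maxima over polynomially many variables. It implies $\Pr(|\xi|>N^\eta a)=O(N^{-2})$ for each fixed $\eta>0$.

Call $S$ *admissible* if $1\in S$ and $|S|\le1+4T^2K$. Every set in Algorithm 1 is admissible. The conditions of Theorem 1 are in force in this appendix and in Appendix B.1.

**Lemma 1 (Curvature).** *There are positive $c_1,C_1,C_2$, depending only on $C_0$, with the following properties. Each $b^S$ exists and is unique, and $\|b^S\|\vee\|b_0\|\le C_2$. For all $b$ and $\bar b$, $\|H(b)\|\le C_1$ and $\|H(b)-H(\bar b)\|\le C_1\|b-\bar b\|$. If $\|b\|\le C_2$, then $H(b)\succeq c_1I$.*

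**Lemma 2 (Two Kinds of Noise).** *Let $S$ be a fixed admissible set. Let $f$ be a possibly random scalar function, independent of the latent variables of the block $B$, with $\|f\|_{P,q}\prec1$ for every $q$.*

1. *We can write $(\mathbb E_B-P)[Rf]=z_1+z_2$ with $\|z_1\|\prec N^{-\alpha/2}$ and $\|z_2\|_\infty\prec N^{-d/2}$. In particular, $\|(\mathbb E_B-P)[R_Sf]\|\prec N^{-\alpha/2}$.*
2. *If $0\le f\le1$, then $\|(\mathbb E_B-P)[fR_SR_S']\|\prec N^{-\alpha/2}$.*

**Lemma 3 (Small Deviations).** *For a fixed scalar function $f$ and $q\ge2$,*
$$
\Pr\big((\mathbb E_B-P)f\ge-304\,n^{-1+1/q}\|f\|_{P,q}\big)\ge1/32 .
$$

The margin in Lemma 3 is nearly $1/n$ for large $q$, although the standard deviation may be of order $n^{-1/2}$. The three lemmas are proved in Appendix C.

## B. Proofs of the Main Results

### B.1 Proof of Theorem 1

Put $\delta=N^{-\alpha/3}$ and $\lambda=N^{\alpha-d/2}$, so that $\delta^k\le1/N$. Throughout, $N$ is large. Call a pilot on an admissible $S$ *good* if
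$$
\|\tilde b-b^S\|\le\delta,\qquad \|\Omega-[H(b^S)]_S^{-1}\|\le\delta .
$$

**Lemma 4.** *For each fixed admissible $S$, the pilot is good with probability $1-O(1/N)$.*

*Proof.* By Lemma 1, $b\mapsto\Pi_S(b-g(b)/C_1)$ is a contraction on the range of $\Pi_S$, with factor $1-c_1/C_1$ and fixed point $b^S$. The projection is nonexpansive and uses only the coordinates in $S$. By Lemma 2(1), each sample step therefore adds an error $\prec N^{-\alpha/2}$. After $T$ steps, $\|\tilde b-b^S\|\prec N^{-\alpha/2}$.

Lemmas 1 and 2(2) then give $\|\hat H_{SS}-H(b^S)_{SS}\|\prec N^{-\alpha/2}$. The claim follows because $H(b^S)\succeq c_1I$. ∎

All derivatives of $\Lambda$ are bounded. Apart from the constant $e_1$ when $j=0$, each half of $\nabla_u^j\psi(W;u)[w_1,\dots,w_j]$ therefore has the form $Rf(W)$, where Hölder's inequality and Assumption 2 give
$$
\|f\|_{P,q}\le C_{j,q}(1+\|u\|)\prod_{a\le j}\|w_a\|. \tag{B.1}
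$$
With another constant, the same bound holds for $\|e'\nabla_u^j\psi[w_1,\dots,w_j]\|_{P,q}$, for every unit vector $e$. Hence it also holds for $\|P\nabla_u^j\psi[w_1,\dots,w_j]\|$.

In the next two lemmas we condition on $S$ and on a good pilot. Let $w_t=E\hat w_t$. Since $\psi^{[k]}$ is affine in each argument and the copies are independent,
$$
E\hat\Psi_t=P\psi^{[k]}(\cdot\,;w_t,\dots,w_t).
$$
Replacing the arguments one at a time gives
$$
\hat\Psi_t-E\hat\Psi_t=(\mathbb E_B-P)\psi_B+\sum_{a=1}^kG_a(\hat w_t^{(a)}-w_t), \tag{B.2}
$$
where $G_a$ is the linear part of the affine map
$$
w\mapsto P\psi^{[k]}(\cdot\,;\hat w_t^{(1)},\dots,\hat w_t^{(a-1)},w,w_t,\dots,w_t).
$$
The matrix $G_a$ is determined by the blocks used before copy $a$.

**Lemma 5.** *Given a good pilot, the following hold for $t\le k+1$.*

1. *We have $\|w_t\|\lesssim\delta$ and $\|E\hat\Psi_k-\Psi(u^S)\|\lesssim1/N$. The first half of $\tilde u+w_{k+1}$ is within $O(1/N)$ of $b^S$.*
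2. *We have $\|\hat w_t\|\prec\delta$, and*
$$
\hat w_t-w_t=\sum_BA_B\bar\Omega(\mathbb E_B-P)\psi_B. \tag{B.3}
$$
*The sum runs over the blocks used for $\hat w_t$. Both $A_B$ and $\psi_B$ are determined by the blocks used before $B$, and $\|A_B\|\prec1$.*

*Proof.* (1) Write $\tilde u+w_t-u^S=(x_t,y_t)$. Both halves are supported on $S$, and $\|x_0\|\vee\|y_0\|\le\delta$. Suppose that $\|x_t\|+\|y_t\|\lesssim\delta$. Then $\|w_t\|\lesssim\delta$, and Taylor's theorem with (B.1) yields
$$
\|E\hat\Psi_t-\Psi(\tilde u+w_t)\|\lesssim\delta^{k+1}. \tag{B.4}
$$
By Lemma 1, the two halves of $\Psi(\tilde u+w_t)-\Psi(u^S)$ are
$$
H(b^S)x_t+O(\|x_t\|^2)\qquad\text{and}\qquad H(b^S)y_t+O(\|x_t\|).
$$
Moreover, $\bar\Omega\Psi(u^S)=0$, and $\|\Omega H(b^S)x-x\|\lesssim\delta\|x\|$ for $x$ supported on $S$. Taking expectations in (2.2) therefore gives
$$
\|x_{t+1}\|\lesssim\delta\|x_t\|+\delta^{k+1},\qquad
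\|y_{t+1}\|\lesssim\delta\|y_t\|+\|x_t\|+\delta^{k+1}.
$$
By induction, $\|x_t\|\lesssim\delta^{(t\wedge k)+1}$ and $\|y_t\|\lesssim\delta^{t\vee1}$ for $t\le k+1$. Together with (B.4) and $\delta^k\le1/N$, this proves (1).

(2) The claim is trivial for $t=0$. Suppose it holds up to $t$. Then $\|G_a\|\prec1$ by (B.1). Substitute (B.2) into
$$
\hat w_{t+1}-w_{t+1}=(\hat w_t^{(1)}-w_t)-\bar\Omega(\hat\Psi_t-E\hat\Psi_t)
$$
and apply (B.3) to each copy. This gives (B.3) for $t+1$.

Every argument of every $\psi_B$ in that sum is a copy of some $\hat w_{t'}$ with $t'\le t$. Thus (B.1) and Lemma 2(1) give $\|\bar\Omega(\mathbb E_B-P)\psi_B\|\prec N^{-\alpha/2}$. There are at most $J$ terms, so $\|\hat w_{t+1}\|\prec\delta$. ∎

**Lemma 6 (Selection below the Noise Level).** *Given a good pilot, with probability $1-O(1/N)$ a round adds every coordinate at which either half of $\Psi(u^S)$ exceeds $\lambda$ in absolute value.*

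*Proof.* Let $e$ be a signed coordinate vector with $e'\Psi(u^S)>\lambda$. By (B.2) and (B.3),
$$
e'(\hat\Psi_k-E\hat\Psi_k)=\sum_B(\mathbb E_B-P)f_B .
$$
The sum has one term for each of the $J$ blocks. Each $f_B$ is determined by earlier blocks, and $\|f_B\|_{P,q}\prec1$ for every $q$.

Apply Lemma 3 with $q=2/\alpha$ to the blocks in order, each time conditioning on the earlier ones. With probability at least $32^{-J}$, the sum is at least
$$
-304\,n^{-1+\alpha/2}\sum_B\|f_B\|_{P,q}.
$$
This quantity is $\prec N^{-1+\alpha/2}$, whereas $\lambda\ge N^{-1+\alpha}$. It therefore exceeds $-\lambda/4$ with probability $1-o(1)$. By Lemma 5(1), the bias of $e'\hat\Psi_k$ is at most $\lambda/4$. Hence
$$
\Pr(e'\hat\Psi_k\ge\lambda/2)\ge32^{-J}/2 .
$$
The $T$ copies are independent, so all of them miss this event with probability at most $\exp(-32^{-J}T/2)$. There are at most $2(p+1)$ such vectors $e$. A union bound shows that, with probability $1-O(1/N)$, each of them reaches $\lambda/2$ in some copy.

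It remains to show that a coordinate of size $\lambda/2$ is selected. Write $\hat\Psi_k=P\psi_B+(\mathbb E_B-P)\psi_B$, where $B$ is the last block. By (B.1) and Lemma 2(1), each half is the sum of a vector with Euclidean norm $\prec1$ and a vector with supremum norm $\prec N^{-d/2}$. With probability $1-O(1/N)$, these norms are at most $N^{\alpha/4}$ and $\lambda/4$ in every copy. In each half, the number of coordinates of size at least $\lambda/2$ is then at most
$$
16N^{\alpha/2}/\lambda^2=16N^{d-3\alpha/2}\le K .
$$
All of them are selected. ∎

*Proof of Theorem 1.* Each round uses fresh nodes. By Lemmas 4 and 6, with probability $1-O(T/N)$, all pilots are good and the conclusion of Lemma 6 holds in every round. We condition on the data used up to and including the final pilot, and assume that this event occurs.

**Step 1 (Approximation).** We show that the final $S$ satisfies
$$
\epsilon_S:=\|u^S-u_0\|\lesssim\sqrt s\,\lambda. \tag{B.5}
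$$
Let $S_*$ be the union of the supports of $b_0$ and $v_0$, so that $|S_*\setminus\{1\}|\le s$. Let $F$ be either $L$ or the quadratic $v\mapsto v'H_0v/2-e_1'v$. Let $x_*$ be its minimizer and $x^S$ its minimizer among vectors supported on $S$. Put $\Delta(S)=F(x^S)-F(x_*)$ and $G=\nabla F(x^S)$.

Since $G_S=0$ and $x_*$ is supported on $S_*$, strong convexity gives
$$
\frac{c_1}2\|x^S-x_*\|^2\le\Delta(S)\le G'(x^S-x_*)-\frac{c_1}2\|x^S-x_*\|^2\le\frac{\|G_{S_*}\|^2}{2c_1}.
$$
Let $S^+\supset S$ be the set after one more round. Evaluating $F$ at $x^S-G_{S^+}/C_1$ gives
$$
\Delta(S^+)\le\Delta(S)-\frac{\|G_{S^+}\|^2}{2C_1}
\le\Big(1-\frac{c_1}{C_1}\Big)\Delta(S)+\frac{\|G_{S_*\setminus S^+}\|^2}{2C_1}. \tag{B.6}
$$
For both choices of $F$, $\Delta(S)\lesssim1$ for all $S$.

For $F=L$, the vector $G$ is the first half of $\Psi(u^S)$, so $\|G_{S_*\setminus S^+}\|^2\le s\lambda^2$. Iterating (B.6) shows that $\|b^S-b_0\|\lesssim\sqrt s\lambda$ after round $T$ and after every later round.

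For the quadratic $F$, we have $x^S=[H_0]_S^{-1}e_1$. After round $T$, Lemma 1 shows that $x^S$ is within $O(\sqrt s\lambda)$ of $v^S$, and that $G$ is within $O(\sqrt s\lambda)$ of the second half of $\Psi(u^S)$. Thus $\|G_{S_*\setminus S^+}\|^2\lesssim s\lambda^2$ in the last $T$ rounds. Iterating (B.6) again proves (B.5).

If $p+1\le N^{d-\alpha}$, the first round selects every coordinate, and $\epsilon_S=0$.

**Step 2 (Omitted Variable Bias).** Let $\theta^S=e_1'b^S$. We have $g(b^S)=H_0(b^S-b_0)+O(\epsilon_S^2)$ and $(v^S)'g(b^S)=0$. Therefore
$$
\theta^S-\theta_0=v_0'H_0(b^S-b_0)=(v_0-v^S)'g(b^S)+O(\epsilon_S^2)=O(\epsilon_S^2).
$$

**Step 3 (Linearization).** Let $e=(e_1,0)$. Replacing the last block average by $\mathbb E_I$ changes neither the mean nor the form of (B.2). By Lemma 5(1),
$$
\hat\theta-\theta^S=(\mathbb E_I-P)\hat f+\sum_{a=1}^k\pi_a'(\hat w_k^{(a)}-w_k)+O(1/N),
$$
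where
$$
\hat f=-e'\bar\Omega\,\psi^{[k]}(\cdot\,;\hat w_k^{(1)},\dots,\hat w_k^{(k)}),\qquad
\pi_a'=\mathbf 1\{a=1\}e'-e'\bar\Omega G_a .
$$
Both halves of $\hat w_k^{(a)}-w_k$ are supported on $S$, so we may set the other entries of $\pi_a$ to zero.

We claim that $\|\pi_a\|\prec\delta$. For $a\ge2$, every term of $G_a$ contains the argument $\hat w_k^{(1)}$, so $\|G_a\|\prec\delta$. For $a=1$, we have $G_1=\nabla\Psi(\tilde u)+O(\delta)$. Also, for $x$ and $y$ supported on $S$,
$$
e'\bar\Omega\,\nabla\Psi(\tilde u)(x,y)=e_1'\Omega H(\tilde b)x=e_1'x+O(\delta\|x\|).
$$
This proves the claim.

Dyads without a common node are independent. For fixed $f$, this gives
$$
\operatorname{Var}(\mathbb E_Bf)\lesssim\|f\|_{P,2}^2/n,\qquad \operatorname{Var}(\mathbb E_If)\lesssim\|f\|_{P,2}^2/N. \tag{B.7}
$$
By (B.3), $\pi_a'(\hat w_k^{(a)}-w_k)$ is a sum of at most $J$ terms $(\mathbb E_B-P)f_B$. Each $f_B$ is determined by earlier blocks and has $\|f_B\|_{P,2}\prec\delta$. These terms are $o_P(N^{-1/2})$ by (B.7).

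The term of order zero in $\hat f$ is $\hat\varphi$. By (B.1) and Hölder's inequality,
$$
\|\hat f-\hat\varphi\|_{P,2}\prec\delta,\qquad \|\hat\varphi-\varphi\|_{P,2}\lesssim\delta+\epsilon_S .
$$
Since $\hat f$ is independent of the data on $I$ and $P\varphi=0$, (B.7) yields
$$
(\mathbb E_I-P)\hat f=\mathbb E_I\varphi+o_P(N^{-1/2})+O_P(\epsilon_SN^{-1/2}).
$$
Note that $\epsilon_SN^{-1/2}\le\epsilon_S^2+1/N$.

**Step 4 (Limit Distribution).** The residuals $\varphi(W_{ij})-E[\varphi(W_{ij})\mid U_i]-E[\varphi(W_{ij})\mid U_j]$ are uncorrelated across distinct unordered pairs. Hence
$$
\mathbb E_I\varphi=|I|^{-1}\sum_{i\in I}\phi(U_i)+O_P(1/N).
$$
The difference between this average and $N^{-1}\sum_{i\le N}\phi(U_i)$ has mean zero and variance $\sigma^2(1/|I|-1/N)=o(1/N)$. With Steps 1–3, this proves the expansion.

The fourth moment of $\phi$ is bounded and $\sigma^2\ge1/C_0$, so Lyapunov's theorem applies. Given $U_i$ and $\hat\varphi$, the summands of $\hat\phi_i$ are independent, and thus
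$$
E(\hat\phi_i-\phi(U_i))^2\lesssim(\delta+\epsilon_S)^2+1/N .
$$
By the triangle inequality and the law of large numbers, $\hat\sigma-\sigma=o_P(1)$ whenever $\epsilon_S\to0$. All bounds are uniform over $\mathcal P(s,\kappa)$. ∎

### B.2 Proof of Theorem 2

**Step 1 (An Exact Logit Family).** For $\mu\in\mathbb R^p$ with $\|\mu\|\le1/2$, define a law $Q_\mu$ for one dyad. Let $y=2Y-1$ and $D$ be independent uniform signs, and put $z=(y+D)/2$. Given $(y,D)$, let the $X_l$ be independent signs with means $\mu_lz$.

The density relative to $Q_0$ is $\prod_l(1+\mu_lzX_l)$. For $x=\pm1$,
$$
\log(1+\mu_lx)=\tfrac12\log(1-\mu_l^2)+x\operatorname{artanh}\mu_l .
$$
Computing the log odds of $y$ separately for $D=1$ and $D=-1$ shows that (2.1) holds with
$$
\theta_0=\frac12\sum_l\log(1-\mu_l^2),\qquad \beta_{0,l}=\operatorname{artanh}\mu_l .
$$
In particular, $|\theta_0|\ge\|\mu\|^2/2$ and $\|b_0\|\le1$.

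Controls with $\mu_l=0$ are centered and independent of all other variables, so $\gamma_0$ vanishes at those coordinates. Thus $\|\beta_0\|_0+\|\gamma_0\|_0\le2\|\mu\|_0$.

The off-diagonal entries of $E[RR']$ are $E[DX_l]=\mu_l/2$ and $E[X_lX_{l'}]=\mu_l\mu_{l'}/2$. Hence $\|E[RR']-I\|\le3/8$. For a unit vector $v$, the conditional mean of $R'v$ given $(y,D)$ is at most $3/2$ in absolute value. Symmetrization and Khintchine's inequality bound the $L^q$ norm of the remainder by $2\sqrt q$. So parts 1 and 2 of Assumption 2 hold.

**Step 2 (Two Networks).** In both designs, an independent fair coin selects one endpoint of each unordered pair, and $W_{ij}=W_{ji}$. The coin can be taken to choose between the endpoint with the larger $U$ and the one with the smaller $U$, so Assumption 1 holds.

*Design A.* Let $r=\kappa\wedge p$, and let $\mu$ be supported on the first $r$ coordinates. Give each node an independent draw $V_i\sim Q_\mu$. A pair copies $Y$, $D$ and the first $r$ controls from its selected endpoint. Its other controls are fresh uniform signs.

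Then $W_{12}\sim Q_\mu$ and $\kappa(P)\le(r+1)/2+11/16\le\kappa$. Also $\phi(U_1)=\varphi(V_1)$, so
$$
\sigma^2=e_1'H_0^{-1}e_1\ge1/(e_1'H_0e_1)\ge4 .
$$

*Design B.* Let $r=p$. Give each node an independent uniform sign $\xi_i$, and give each pair two independent draws from $Q_\mu$. The pair reports its first draw if that draw's value of $yD$ equals the sign of the selected endpoint. Otherwise it reports the second.

Since $yD$ is a uniform sign, the law of $W_{ij}$ given the node variables has density $1+(\xi_i+\xi_j)yD/4$ relative to $Q_\mu$. Hence $W_{12}\sim Q_\mu$ and $\kappa(P)\le\frac54\cdot\frac{11}8<2$. Moreover,
$$
E_{Q_\mu}[\varphi\,yD]=2E_{Q_\mu}[\Lambda^{(1)}(R'b_0)DR'v_0]=2e_1'H_0v_0=2 .
$$
It follows that $\phi(U_1)=\xi_1$ and $\sigma^2=1$.

Both designs belong to $\mathcal P(s,\kappa)$ when $\|\mu\|_0\le s/2$. In each, the data are generated from at most $\nu$ independent draws of $Q_\mu$ by a randomization that does not involve $\mu$. Here $\nu=N$ in Design A and $\nu=N^2$ in Design B.

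**Step 3 (Testing).** Let $\bar s=s\wedge\sqrt r$, $m=\lfloor\bar s/2\rfloor$ and $\ell=\lfloor r/m\rfloor$. Form $m$ disjoint groups of size $\ell$ among the first $r$ controls. Let the random set $M$ contain one uniformly chosen member of each group. Put $\mu=t\mathbf 1_M$, where
$$
t^2=\min\Big\{\frac1\nu\log\Big(1+\frac{\ell}{5m}\Big),\ \frac1{4m}\Big\}.
$$
For two such sets $M$ and $M'$, the $Q_0$-expectation of the product of their densities is $E[(1+t^2z^2)^{|M\cap M'|}]\le e^{t^2|M\cap M'|}$. If the sets are independent, $|M\cap M'|$ is binomial with parameters $m$ and $1/\ell$. The chi-square divergence of the mixture of $Q_\mu^{\otimes\nu}$ from $Q_0^{\otimes\nu}$ is therefore at most
$$
\Big(1+\frac{e^{\nu t^2}-1}{\ell}\Big)^m-1\le e^{1/5}-1<\frac14 .
$$
The total variation distance is at most $1/4$, and randomization cannot increase it.

The null has $\theta_0=0$. All alternatives share one value of $\theta_0$, with $|\theta_0|\ge mt^2/2$. So every estimator errs by at least $mt^2/4$, with probability at least $3/8$, under the null or under some alternative.

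Finally, $m\ge\bar s/4$ and $\ell/(5m)\ge\frac25r/\bar s^2$. Concavity of the logarithm gives $m\log(1+\ell/(5m))\ge\rho(s,r)/10$. Hence $mt^2/4\ge\frac1{40}\min\{1,\rho(s,r)/\nu\}$. Taking the larger bound from the two designs proves the theorem. ∎

### B.3 Proof of Proposition 1

(1) Use Design B with $\lfloor s/2\rfloor$ entries of $\mu$ equal to $t=1/(2\sqrt N)$ and the others zero. Then $|\theta_0|\ge s/(32N)$.

Given the node variables, the unordered dyads are independent. The conditional means of $yX_l$ and $DX_l$ are at most $t$ in absolute value, and that of $yD$ is $(\xi_i+\xi_j)/4$. By Hoeffding's inequality, the averages of all these products over any fold or its complement are within $O_P(\sqrt{\log p}/N)$ of their conditional means. They are thus simultaneously $O_P(N^{-1/2})$.

At zero, the gradient of the sample logit loss is the average of $-yR/2$. With probability tending to one, its supremum norm is strictly below the penalty level, which is of order $\sqrt{\log(pN)/N}$. The first lasso then selects nothing, and all estimated weights equal $1/4$. The gradient at zero of the second loss is the average of $-DX/2$, so the second lasso also selects nothing.

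The final estimating equation then sets $\tanh(\check\theta/2)$ equal to the mean of the within-fold averages of $yD$. Thus $\check\theta=O_P(N^{-1/2})$.

(2) We use Assouad's argument in Design A. Let the first $m$ entries of $\mu$ be independent and uniform on $\{-t,t\}$, with $t^2=1/(16N)$, and let the others be zero.

Two laws that differ in one sign have chi-square divergence $2t^2/(1-t^2)\le2/(15N)$ per draw. For $N$ draws, their total variation distance is therefore at most $1/4$. So each sign of $\beta_0$ is misestimated with probability at least $3/8$. The fraction of wrong signs is then at least $1/4$ with probability at least $1/6$. Each wrong sign contributes at least $t^2$ to the squared error. ∎

## C. Proofs of the Results in Appendix A

We use two standard inequalities, valid for $q\ge2$. For independent centered vectors $\zeta_i$ in a Euclidean space, the Marcinkiewicz–Zygmund inequality gives
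$$
\Big(E\Big\|\sum_{i=1}^n\zeta_i\Big\|^q\Big)^{1/q}\le C_q\sqrt n\,\Big(\frac1n\sum_{i=1}^nE\|\zeta_i\|^q\Big)^{1/q}, \tag{C.1}
$$
with $C_q$ free of the dimension. For fixed symmetric $m\times m$ matrices $A_i$ and independent uniform signs $\varepsilon_i$,
$$
\Big(E\Big\|\sum_i\varepsilon_iA_i\Big\|^q\Big)^{1/q}\le C\sqrt{q+\log m}\ \Big\|\sum_iA_i^2\Big\|^{1/2}. \tag{C.2}
$$
The latter follows by integrating the tail bound in Tropp (2012, Theorem 4.1).

For a scalar or vector function $h$, let $h_j(u)=E[h(W_{12})\mid U_j=u]-Ph$ and $\bar h_{ij}=h(W_{ij})-Ph-h_1(U_i)-h_2(U_j)$. Then
$$
(\mathbb E_B-P)h=\frac1n\sum_{i\in I_1}h_1(U_i)+\frac1n\sum_{j\in I_2}h_2(U_j)+\frac1{n^2}\sum_{(i,j)\in B}\bar h_{ij}. \tag{C.3}
$$

### C.1 Proof of Lemma 1

The upper and Lipschitz bounds follow from Hölder's inequality. For a unit vector $v$ and $\|b\|\le a$, the Cauchy–Schwarz and Chebyshev inequalities give
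$$
P[(R'v)^2\mathbf 1\{|R'b|>x\}]\le(4C_0)^2\cdot2C_0a/x .
$$
At $x=64C_0^5a$, the right side is $1/(2C_0^2)$. Hence $v'H(b)v\ge c(a):=\Lambda^{(1)}(64C_0^5a)/(2C_0^2)$.

Since $g(b_0)=0$ and $L$ is convex, $L(b)-L(b_0)\ge c(C_0+1)\|b-b_0\|/2$ whenever $\|b-b_0\|\ge1$. Also $L\ge0$ and $L(0)=\log2$. The set $\{L\le L(0)\}$ thus lies in a ball about zero whose radius $C_2$ depends only on $C_0$. Existence and uniqueness of $b^S$ follow from this and strict convexity. Take $c_1=c(C_2)$. ∎

### C.2 Proof of Lemma 2

We apply each inequality conditionally on $f$ and then integrate.

(1) Use (C.3) with $h=Rf$. Given $(U_j)_{j\in I_2}$, the row sums of $\bar h_{ij}$ are independent and centered. Given $U_i$, the entries of row $i$ are independent and centered. Two applications of (C.1) show that each coordinate of the last term of (C.3) is $\prec1/N$. So is its supremum norm, because $p\le N^{C_0}$.

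If $d=1$, take $z_1=0$. By (C.1), every coordinate of the first two terms is $\prec N^{-1/2}$, as required.

If $d=2$, let $z_1$ be the sum of the first two terms. By conditional Cauchy–Schwarz,
$$
\|E[R_{12}f(W_{12})\mid U_j]\|\le\|E[R_{12}R_{12}'\mid U_j]\|^{1/2}\,E[f(W_{12})^2\mid U_j]^{1/2}\prec\sqrt\kappa .
$$
Thus (C.1) gives $\|z_1\|\prec\sqrt{\kappa/N}\le N^{-\alpha/2}$.

The last assertion of part 1 follows from $\sqrt{|S|}\,N^{-d/2}\prec N^{-\alpha/2}$.

(2) We first record Rudelson's argument. Let $A_1,\dots,A_n$ be positive semidefinite matrices of size $p+1$ that are conditionally i.i.d., with conditional mean $\bar A$. Put $Z=\|n^{-1}\sum_iA_i-\bar A\|$. We have $\|\sum_iA_i^2\|\le n\max_i\|A_i\|\,(Z+\|\bar A\|)$. Symmetrization, (C.2) and Cauchy–Schwarz then give
$$
\|Z\|_{L^q}^2\le C\,\frac{q+\log(p+1)}n\,\big\|\max_i\|A_i\|\big\|_{L^q}\Big(\|Z\|_{L^q}+\big\|\,\|\bar A\|\,\big\|_{L^q}\Big).
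$$
Solving this quadratic inequality shows that
$$
\|A_1\|\prec Na\ \text{ and }\ \|\bar A\|\prec b\quad\Longrightarrow\quad Z\prec a+\sqrt{ab}. \tag{C.4}
$$

Now let $A_{ij}=f(W_{ij})R_{ij,S}R_{ij,S}'$. Then $\|A_{ij}\|\prec|S|\prec N^{2-\alpha}$. Its conditional mean given either endpoint has norm $\prec N^{1-\alpha}$. For $d=1$ this follows from $|S|\prec N^{1-\alpha}$, and for $d=2$ from $\kappa\le N^{1-\alpha}$. Apply (C.4) three times.

- Given $U_j$, the matrices $A_{ij}$, $i\in I_1$, are i.i.d. Their average $A_{\cdot j}$ satisfies $\|A_{\cdot j}\|\prec N^{1-\alpha}$.
- The matrices $E[A_{ij}\mid U_i]$, $i\in I_1$, are i.i.d., and their mean has bounded norm. Their average $A^\circ$ satisfies $\|A^\circ-P[fR_SR_S']\|\prec N^{-\alpha/2}$. In particular, $\|A^\circ\|\prec1$.
- Given $(U_i)_{i\in I_1}$, the matrices $A_{\cdot j}$, $j\in I_2$, are i.i.d. with mean $A^\circ$. Hence $\|n^{-1}\sum_jA_{\cdot j}-A^\circ\|\prec N^{-\alpha/2}$.

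The last two bounds prove the claim. ∎

### C.3 Proof of Lemma 3

Assume $\|f\|_{P,q}=1$ and put $a=n^{-1+1/q}$. Pair the nodes of $I_1$ with those of $I_2$. With $h=f$, the first two terms of (C.3) become $n^{-1}\sum_i\zeta_i$, where the $\zeta_i$ are i.i.d., centered, and satisfy $\|\zeta_i\|_{L^q}\le4$. The last term has $L^2$ norm at most $1/n$, because its summands are uncorrelated.

Let $Z$ be the centered average of $\zeta_i\mathbf 1\{|\zeta_i|\le4n^{1/q}\}$. Since $E[|\zeta_i|\mathbf 1\{|\zeta_i|>4n^{1/q}\}]\le4a$,
$$
E|(\mathbb E_B-P)f-Z|\le9a. \tag{C.5}
$$
The variable $Z$ is a sum of independent centered terms bounded by $8a$. With $\varsigma^2=EZ^2$, this gives $EZ^4\le3\varsigma^4+64a^2\varsigma^2$.

If $\varsigma\le8a$, Chebyshev's inequality gives $\Pr(Z\ge-16a)\ge3/4$. Otherwise $EZ^4\le4\varsigma^4$, and Hölder's inequality gives $E|Z|\ge\varsigma^3/(EZ^4)^{1/2}\ge\varsigma/2$. Then $E[Z\vee0]\ge\varsigma/4$, and Cauchy–Schwarz gives $\Pr(Z>0)\ge1/16$.

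In both cases $\Pr(Z\ge-16a)\ge1/16$. By (C.5) and Markov's inequality, $|(\mathbb E_B-P)f-Z|$ exceeds $288a$ with probability at most $1/32$. The lemma follows. ∎
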